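# Finding Friends from Sealed Sums: Linear Speedup under Secure Aggregation with a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A target client seeks an $\varepsilon$-stationary point of an $L$-smooth loss with initial gap $\Delta$ and light-tailed gradient noise of level $\sigma$. Among $n$ helpers, an unknown set of $G$ friends shares its distribution. The others, possibly a majority, are Byzantine. We ask whether the friends can be used when the server sees only sums of norm-checked vectors over disjoint cohorts of at least $k$ helpers. Put $K=L\Delta/\varepsilon^2$.

If the cohorts are drawn after the vectors are sealed, and $k\le cG/\ln(en/G)$, a polynomial-time method needs
$$O\Big(K+\frac{K\sigma^2}{G\varepsilon^2}\Big)+\widetilde O\Big(\frac{k\sigma^2}{\varepsilon^2}\Big)$$
samples per client. The first term is the cost of SGD with known friends.

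We prove two lower bounds. They hold in high dimension, for $\sigma\ge\varepsilon$, when at least 1% of the helpers are Byzantine and honest helpers follow a common stateless rule. First, the better of our method and training alone is optimal up to logarithms. Second, if cohorts of at least logarithmic size are announced before the vectors are sealed, no method beats training alone by more than a polylogarithmic factor.

## 1 Introduction

A client joins Federated Learning (FL) in the hope that other clients hold data like its own. Usually only some of them do, and it does not know which. Tupitsa et al. (2024) call these clients *friends*. Their method, MeritFed, chooses aggregation weights by approximately minimizing the target's loss at the next iterate. It matches SGD run with the friends alone, up to a term that reflects the accuracy of this auxiliary minimization.

**Secure aggregation.** MeritFed keeps every client's gradient on the server. Secure aggregation is designed to prevent this, since it releases only the sum over a large group (Bonawitz et al., 2017). Its tension with robustness is a recognized problem in FL (Kairouz et al., 2021). The tension is sharpest when friends are a minority. A typical sum is then dominated by other clients, while a linear speedup requires batches so small that each friend's gradient is mostly noise.

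**Seal first, group later.** We show that the outcome depends on the order of two steps. Attackers who know their cohort can erase the friends' contribution from its sum. If they must seal their vectors before the cohorts are drawn, the full speedup is attainable. Hiding in a group of $k$ then costs an additive term, linear in $k$ up to logarithms.

### 1.1 Setup

The target client wants to solve
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x^0)-f^*\le\Delta,\qquad f^*=\inf f .$$
There are $n$ helpers, among them a fixed unknown set $\mathcal G$ of $G$ friends. The target and the friends draw independent stochastic gradients of $f$.

An adversary controls the other helpers. It knows $f$, $\mathcal G$, the method, and everything that has happened, including all samples and past cohorts. It cannot foresee future samples or coin tosses. Honest clients with different data are a special case.

A **round** has three steps.

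1. The server broadcasts a point $x$.
2. It runs one or more *stages*, deciding after each whether to continue. In a stage, every client draws a fresh batch of a size chosen by the server. The server sees the target's batch and announces a ball. Each helper deposits a sealed vector, which must lie in that ball. A friend deposits the projection of its minibatch gradient onto the ball.
3. The server chooses disjoint *cohorts* of at least $k$ helpers. For each cohort and stage, it learns the sum of the deposits.

We call this the **sealed-first** model. In the **announced-first** model, the cohorts are made public before step 2. In both models, each helper's sample enters at most one opened sum.

The cost $N$ is the number of samples per client, that is, the sum of all batch sizes. A method *solves* the problem if its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. Throughout, $K=L\Delta/\varepsilon^2$, and $c,C$ denote positive absolute constants.

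We treat sealing, norm checks and summation as ideal operations. They can be implemented by additive secret sharing with validity proofs (Corrigan-Gibbs and Boneh, 2017).

### 1.2 Contribution

All results assume smoothness and light-tailed noise.

- **New method: SealedMerit.** It keeps one number per helper between rounds and updates these numbers from cohort sums. It solves no auxiliary problem, and the target draws no more samples than a helper.
- **Linear speedup from sums alone.** In the sealed-first model with $k\le cG/\ln(en/G)$, it has the complexity of SGD with known friends, plus $\widetilde O(k\sigma^2/\varepsilon^2)$. The total number of helpers enters only through logarithms (Theorem 3.3, Corollary 3.4).
- **The price of the cohort size.** Suppose also that $G\le0.99n$, $\sigma\ge\varepsilon$, $K\ge C$, and the dimension is large. Then the optimal cost is
$$\widetilde\Theta\Big(K+\frac{\sigma^2}{\varepsilon^2}\min\Big\{K,\ \frac KG+k\Big\}\Big),\tag{1}$$
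where powers of $\ln(nK\sigma/\varepsilon)$ are suppressed (Theorem 4.1).
- **The order matters.** In the announced-first model, under the conditions of that lower bound, cohorts of logarithmic size already force the cost $\widetilde\Omega(K\sigma^2/\varepsilon^2)$ of training alone (Theorem 4.2).

### 1.3 Related work

**Collaboration with one target.** Chayti et al. (2021), Even et al. (2022) and Philippenko et al. (2025) weight honest clients by known or estimated similarity. Zeno (Xie et al., 2019), FLTrust (Cao et al., 2021), Liu et al. (2023) and MeritFed use trusted data against a Byzantine majority. These robust methods examine individual updates.

**Byzantine non-convex optimization.** Suppose the server sees individual gradients and a fraction $\alpha<1/2$ of the workers is Byzantine. The leading term in the bound of Allen-Zhu et al. (2021) is then proportional to $(\alpha^2+1/n)\varepsilon^{-4}$. For sufficiently small $\alpha$, Karimireddy et al. (2021) obtain $(\alpha+1/n)\varepsilon^{-4}$. For constant $\alpha$, neither bound gives a growing speedup. Gorbunov et al. (2022) recover the attack-free asymptotic rate, but need shared data so that peers can recompute each other's gradients.

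**Robustness with secure aggregation.** The closest works also use group sums. Velicheti et al. (2021) apply robust aggregators to the averages of random groups. FedGT (Xhemrishi et al., 2023) identifies attackers by group testing. Pejó and Biczók (2023) score participants by the quality of the rounds they joined. We know of no linear-speedup guarantee against a Byzantine majority in this line of work. So et al. (2021) instead compute pairwise distances inside a secure protocol. Such protocols provide more than cohort sums, and our lower bounds do not cover them.

**Techniques.** The method combines a multiplicative update (Cesa-Bianchi et al., 2007), centered clipping (Karimireddy et al., 2021), temporal differences (Sutton, 1988), and a random number of doubling batches (Rhee and Glynn, 2015). Dorfman et al. (2024) used doubling batches in Byzantine learning to reduce bias.

Our hard function is a variant of the chains of Carmon et al. (2020) and Arjevani et al. (2023). The attack is a non-revealing strategy in the spirit of Aumann and Maschler (1995). It uses the transform of Rosenblatt (1952) and the clone argument of Feldman et al. (2021).

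## 2 SealedMerit: Merit from Cohort Sums

Let $u$ be a weighted average of the deposits $y_i$. A natural score for helper $i$ is $\langle y_i-u,\nabla f(x)-u\rangle$, which is large on average for friends when $u$ is wrong. The server knows neither $y_i$ nor $\nabla f(x)$. Estimating $\nabla f(x)$ accurately from the target's samples in every round would cost as much as training alone.

### 2.1 The Proposed Method

SealedMerit occasionally extends a round by stages with doubled batches. It scores the deposits of each stage against the aggregate of the next one. Only the last possible stage uses the target's gradient as its aggregate.

---

**Algorithm 1 (SealedMerit).** Input: $x^0$, batch size $b$, radius $R$, rate $\eta$. Put $J=\lceil\log_2G\rceil$, $p_j=2^{-j}/J$, and $R_j=2^{-j/2}R$. Give each helper the *wealth* $W_i=1/n$. For $t=0,\dots,T-1$:

1. Round each $W_i$ down to a power of two. Helpers with equal rounded wealth form a *class*. A class is *active* if it has at least $2k$ members. Let $w_i$ be the rounded wealth in active classes, and $0$ elsewhere.
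2. Broadcast $x^t$ and run stages $j=0,\dots,S$. Toss a coin after each stage, so that $S\le J$ and $\Pr(S\ge j)=p_j$ for $1\le j\le J$. Stage $j$ has batch size $2^jb$. Its ball has radius $R_j$ and is centered at the target's minibatch gradient $h^j$. Call the deposits $y_i^j$.
3. Partition each active class $\mathcal C$ uniformly at random into $m_{\mathcal C}=\lfloor|\mathcal C|/k\rfloor$ cohorts whose sizes differ by at most one. Open their sums.
4. For the stages that were run, put $u^j=\sum_iw_iy_i^j/\sum_iw_i$ if $j<J$, and $u^J=h^J$. If no class is active, put $u^j=h^j$.
5. Define the merit
$$r_i=\eta\sum_{j=0}^{S-1}\frac{\langle y_i^j-u^j,\ u^{j+1}-u^j\rangle}{p_{j+1}} .$$
For a helper $i$ in cohort $A$ of class $\mathcal C$, compute
$$\hat r_i=\bar r_{\mathcal C}+\frac{|\mathcal C|-1}{m_{\mathcal C}-1}\,(\bar r_A-\bar r_{\mathcal C}),$$
where bars denote averages. For other helpers, put $\hat r_i=0$.
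6. If all $|\hat r_i|\le1/2$, update $W_i\leftarrow W_i+w_i\hat r_i$.
7. Set $x^{t+1}=x^t-u^0/L$.

---

### 2.2 The Merit in Line 5

**Only sums are needed.** Weights are constant within a cohort, so the opened sums determine every $u^j$. Given these aggregates, $r_i$ is the same affine function of the deposits for every helper. The sums therefore also determine $\bar r_A$ and $\bar r_{\mathcal C}$. The server never computes an individual $r_i$.

**Untrusted aggregates suffice as labels.** The adversary may control all of $u^0,\dots,u^{J-1}$. But for any vector $g$, expanding $\|g-u^{j+1}\|^2$ gives
$$\sum_{j<J}\langle g-u^j,u^{j+1}-u^j\rangle=\frac12\|g-u^0\|^2-\frac12\|g-u^J\|^2+\frac12\sum_{j<J}\|u^{j+1}-u^j\|^2.\tag{2}$$
Take $g=\nabla f(x^t)$. The first term rewards the friends for the error of the step actually taken. The second is small, because $u^J$ comes from a large trusted batch. The third pays for the variance caused by random stopping and random cohorts.

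**Memory usage.** Between rounds, the server stores the model and $n$ scalars. In expectation, a round has at most two stages and uses $2b$ samples per client. A lower bound on the number of friends can serve as $G$, since surplus friends may be counted as Byzantine.

## 3 Convergence Analysis

**Assumption 3.1.** Each stochastic gradient $g$ drawn at $x$ by the target or a friend satisfies $\mathbb Eg=\nabla f(x)$ and $\mathbb E\exp(\|g-\nabla f(x)\|^2/\sigma^2)\le e$.

This covers bounded and Gaussian noise. It implies that the variance is at most $\sigma^2$.

**Assumption 3.2.** The gradient of $f$ is $L$-Lipschitz.

Put $\lambda=\ln(en/G)$, $\ell_T=\ln(200n^2T)$ and $v=\sigma^2/b$, and choose
$$R=8\sqrt{v\ell_T},\qquad \eta=\min\Big\{\frac1{2400\,kJ^2R^2},\ \frac{G\lambda}{vT}\Big\}.\tag{3}$$
We have not optimized constants. The next theorem is proved in Appendix A.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold in the sealed-first model, and let $1\le k\le G/(40000\lambda)$. Run Algorithm 1 with the parameters (3). Against every adversary, with probability at least $0.9$, each client draws at most $100bT$ samples and*
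$$\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\frac{2L\Delta}T+\mathcal E,\qquad \mathcal E=\frac{C\sigma^2}{b}\Big(\frac1G+\frac{k\lambda J^2\ell_T}{T}\Big).$$
*Suppose also that $T$ is even and that $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$. Then, on the same event,*
$$\frac2T\sum_{T/2\le t<T}\big(f(x^t)-f^*\big)\le(1-\mu/L)^{T/2}\Delta+\frac{\mathcal E}{\mu}.$$

**Corollary 3.4.** *Under Assumptions 3.1 and 3.2 and the same condition on $k$, the problem is solved in the sealed-first model with*
$$N=O\Big(T+\frac{\sigma^2}{\varepsilon^2}\Big(\frac TG+k\lambda J^2\ell_T\Big)\Big),\qquad T=\lceil40K\rceil .$$

*Proof.* Take the smallest integer $b\ge1$ with $\mathcal E\le\varepsilon^2/20$. Abort if the cost would exceed $100bT$, and otherwise return a uniformly random iterate. With probability at least $0.9$, the average squared gradient is at most $\varepsilon^2/10$. Markov's inequality gives success probability at least $0.81$. ∎

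The $\varepsilon^{-4}$ term has the full factor $1/G$. It contains no logarithm and does not depend on $n$ or $k$.

## 4 Lower Bounds

We prove the lower bounds for a stronger server. For each cohort, it receives the *unordered collection of the members' raw sample sequences* from that round. Byzantine helpers only fabricate their samples and otherwise follow the protocol.

The results therefore cover any rule by which all helpers turn the current round's samples and public information into messages. They do not cover rules that depend on a helper's identity or private memory. Such rules could put an identifier into the message and undo the aggregation.

In both theorems, assume
$$K\ge C,\quad\sigma\ge\varepsilon,\quad1\le G\le0.99n,\quad 1\le k\le n,\quad d\ge CK\ell,\qquad \ell=\ln\frac{200nK^2\sigma^2}{\varepsilon^2}.$$
Consider a method that uses at most $N$ samples per client and solves every instance satisfying Assumptions 3.1 and 3.2, for every friend set and adversary. The proofs are in Appendix B.

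**Theorem 4.1.** *In the sealed-first model,*
$$N\ge cK+\frac{c\,\sigma^2}{\ell^4\varepsilon^2}\min\Big\{K,\ \frac KG+k\Big\}.$$

**Theorem 4.2.** *In the announced-first model, if $k\ge C\ell$, then*
$$N\ge\frac{c\,K\sigma^2}{\ell^4\varepsilon^2}.$$

The terms $K$ and $K\sigma^2/(G\varepsilon^2)$ are of the familiar attack-free kind. The new part of Theorem 4.1 is its dependence on $k$.

SGD on the target alone costs $O(K+K\sigma^2/\varepsilon^2)$. Together with Corollary 3.4 and Theorem 4.1, this proves (1). When $\sigma^2\ge G\varepsilon^2$, formula (1) says that the best speedup over training alone is $\widetilde\Theta(\max\{1,\min\{G,K/k\}\})$.

## 5 Conclusion

Under our assumptions, a server can obtain the full benefit of unknown friends from cohort sums, even against a Byzantine majority. It must draw the cohorts after the updates are sealed. The additional cost is then $\widetilde\Theta(k\sigma^2/\varepsilon^2)$, until training alone becomes cheaper.

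The results have limitations. The method needs light tails and knowledge of $\sigma$, $L$ and a lower bound on $G$. Cohorts must be somewhat smaller than the friend set. The upper and lower bounds differ by logarithms, and we report no experiments. Finally, a minimum cohort size restricts the server's access but is not a differential privacy guarantee.

## A Proof of Theorem 3.3

**Lemma A.1.** *Fix numbers $r_i$ with $|r_i|\le\rho$ on an active class $\mathcal C$. Over the random partition,*
$$\sum_{i\in\mathcal C}\hat r_i=\sum_{i\in\mathcal C}r_i,\qquad|\hat r_i|\le7k\rho,\qquad\mathbb E\hat r_i=r_i,\qquad\mathbb E\hat r_i^2\le37k\rho^2 .$$

*Proof.* Write $s=|\mathcal C|$, $m=m_{\mathcal C}\ge2$ and $q=(s-1)/(m-1)$. Since $s<(m+1)k$, we have $q\le3k$. The first two claims follow from the definition of $\hat r_i$.

Let $A$ be the cohort of $i$. Given $|A|=a$, its other members are a uniform sample without replacement. Hence $a(\bar r_A-\bar r_{\mathcal C})$ has mean $\frac{s-a}{s-1}(r_i-\bar r_{\mathcal C})$ and variance at most $(a-1)\rho^2$.

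Let $a_1,\dots,a_m$ be the cohort sizes. Helper $i$ falls in cohort $l$ with probability $a_l/s$, so
$$\mathbb E(\bar r_A-\bar r_{\mathcal C})=\sum_{l=1}^m\frac{s-a_l}{s(s-1)}(r_i-\bar r_{\mathcal C})=\frac{r_i-\bar r_{\mathcal C}}q .$$
This proves unbiasedness. Given $|A|=a\ge k$, the second moment of $\bar r_A-\bar r_{\mathcal C}$ is at most $(a+3)\rho^2/a^2\le4\rho^2/k$. Thus $\operatorname{Var}\hat r_i\le36k\rho^2$. ∎

The definition of $u^j$ gives $\sum_iw_ir_i=0$. By the lemma, $\sum_iw_i\hat r_i=0$ as well. The wealths therefore stay positive and sum to one.

Put $\theta_i=w_i/W_i$. It lies in $(1/2,1]$ for active helpers and is zero otherwise. Line 6 multiplies $W_i$ by $1+\theta_i\hat r_i$.

**Step 1: regular rounds.** For the analysis, draw the samples of the target and the friends for all $J+1$ stages of each round, whether or not those stages are run. Also fix the adversary's coins. This determines the deposits that would be made in each stage if it were reached, and hence $u^0,\dots,u^J$.

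The stopping stage $S$ and the partition are independent of these variables and of each other. This is where the sealed-first order is used. Let $\mathbb E'$ denote expectation over $S$ and the partition alone.

Write $g=\nabla f(x^t)$, and let $g_i^j$ be friend $i$'s minibatch gradient in stage $j$. Call the round *regular* if all $g_i^j$ and $h^j$ are within $R_j/2$ of $g$.

Under Assumption 3.1, a mean of $m$ samples deviates by more than $\sqrt2(1+z)\sigma/\sqrt m$ with probability at most $e^{-z^2/3}$ (Juditsky and Nemirovski, 2008). Take $z=\sqrt{3\ell_T}$ and a union bound over at most $4n^2T$ batches. With probability at least $0.98$, all rounds are regular.

In a regular round, friends deposit $y_i^j=g_i^j$. Put $\delta^j=u^{j+1}-u^j$ and $H=\sum_{j<J}\|\delta^j\|^2$. Then $\|\delta^j\|\le3R_j$, and $\|y_i^j-u^j\|\le2R_j$ for every helper. Consequently
$$|r_i|\le\rho:=4\eta JR\sum_{j<S}2^{j/2}\|\delta^j\|\le12\eta J^2R^2 .$$
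By Cauchy–Schwarz,
$$\mathbb E'\rho^2\le16\eta^2J^3R^2\sum_{j<J}p_{j+1}2^j\|\delta^j\|^2=8\eta^2J^2R^2H .$$
Lemma A.1 and (3) now give
$$|\hat r_i|\le\frac12,\qquad2\,\mathbb E'\hat r_i^2\le592\,k\eta^2J^2R^2H\le\frac{\eta H}4.\tag{4}$$
In particular, the update in Line 6 takes place.

**Step 2: a supermartingale.** In a regular round, define $\Gamma_i=\theta_i(\mathbb E'r_i-\eta H/4)$. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Together with (4), this gives
$$\mathbb E'\,(1+\theta_i\hat r_i)^{-1}\le1-\Gamma_i\le e^{-\Gamma_i}.$$
Thus the product of $e^{\Gamma_i}/(1+\theta_i\hat r_i)$ over the regular rounds is a nonnegative supermartingale starting at one. So is its average over $i\in\mathcal G$.

By Ville's inequality, this average never exceeds $50$, with probability at least $0.98$. If this holds and all rounds are regular, Jensen's inequality gives, for every $t\le T$,
$$\sum_{i\in\mathcal G}\ln(nW_i^t)\ge\sum_{s<t}\sum_{i\in\mathcal G}\Gamma_i^s-G\ln50.\tag{5}$$

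**Step 3: friends gain from errors.** Define
$$e_t=\|u^0-g\|^2,\qquad\Theta_t=\sum_{i\in\mathcal G}\theta_i,\qquad Z^j=\sum_{i\in\mathcal G}\theta_i(g_i^j-g).$$
In a regular round, a friend has $\mathbb E'r_i=\eta\sum_{j<J}\langle g_i^j-u^j,\delta^j\rangle$. By (2),
$$\frac1\eta\sum_{i\in\mathcal G}\Gamma_i=\frac{\Theta_t}2\big(e_t-\|h^J-g\|^2\big)+\sum_{j<J}\Big(\frac{\Theta_t}4\|\delta^j\|^2+\langle Z^j,\delta^j\rangle\Big).$$
Suppose $\Theta_t\ge G/8$. Each term of the last sum is at least $-\|Z^j\|^2/\Theta_t$, however $\delta^j$ depends on the friends' noise. Therefore
$$\sum_{i\in\mathcal G}\Gamma_i\ge\eta\Big(\frac G{16}e_t-Q_t\Big),\qquad Q_t=\frac G2\|h^J-g\|^2+\frac8G\sum_{j<J}\|Z^j\|^2.\tag{6}$$

The $\theta_i$ are fixed before the round's samples are drawn. Hence $\mathbb E\|Z^j\|^2\le Gv2^{-j}$, and $\mathbb EQ_t\le17v$. By Markov's inequality, with probability at least $0.98$,
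$$\eta\sum_{t<T}Q_t\le850\,\eta vT\le850\,G\lambda.\tag{7}$$

**Step 4: enough friends stay active.** Work on the intersection of the three events above. If $\Theta_s\ge G/8$ for all $s<t$, then (5)–(7) imply
$$\sum_{i\in\mathcal G}\ln(GW_i^t)\ge\frac{\eta G}{16}\sum_{s<t}e_s-855\,G\lambda.\tag{8}$$
We show that (8) implies $\Theta_t\ge G/8$.

The positive terms on the left of (8) sum to at most $\sum_iGW_i^t\le G$. The negative terms therefore sum to at least $-856G\lambda$. So at most $G/4$ friends have $GW_i^t<e^{-3424\lambda}$. Also, at most $G/4$ friends have $GW_i^t>4$.

The remaining friends occupy at most $5000\lambda$ classes. The inactive classes among these contain at most $10000k\lambda\le G/4$ helpers. Hence at least $G/4$ friends are active, and $\Theta_t\ge G/8$.

By induction, (8) holds at $t=T$. Its left side is at most zero by Jensen's inequality. Thus
$$\frac1T\sum_{t<T}e_t\le\frac{16\cdot855\,\lambda}{\eta T}\le\mathcal E.\tag{9}$$

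**Step 5: descent.** Smoothness gives
$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac{e_t}{2L}.$$
Summing and using (9) proves the first bound. Under the Polyak–Łojasiewicz inequality, the same estimate gives
$$f(x^t)-f^*\le(1-\mu/L)^t\Delta+\frac1{2L}\sum_{s<t}(1-\mu/L)^{t-1-s}e_s .$$
Averaging over $T/2\le t<T$ proves the second bound.

The expected cost is $T(b+\sum_{j=1}^Jp_j2^jb)=2bT$. It is therefore at most $100bT$ with probability at least $0.98$. The four failure probabilities sum to at most $0.08$. ∎

## B Proofs of Theorems 4.1 and 4.2

We may assume $N\le K\sigma^2/\varepsilon^2$, since otherwise both claims hold.

### B.1 The hard instance

Let $B=\lceil8\ell\rceil$, and write $x=(x_1,\dots,x_D)\in(\mathbb R^B)^D$. The length $D$ is fixed below. Draw $a_1,\dots,a_D$ independently and uniformly from $\{\pm B^{-1/2}\}^B$.

Fix a smooth nonincreasing function $\Psi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\psi_0=1$ and $\psi_j(x)=\Psi(\|x_j-a_j\|)$. Define
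$$f^p(x)=\sum_{j=1}^D\frac12(\|x_j\|-1)_+^2-\sum_{j=1}^p\psi_{j-1}(x)\,e^{-\|x_j-a_j\|^2},\qquad f=f^D .$$
The function $f^p$ depends only on $a_1,\dots,a_p$. Each summand has a gradient with absolute Lipschitz constant and involves at most two adjacent blocks. Hence $f$ is $L_0$-smooth for an absolute constant $L_0$. Also, $f(0)-f^*\le D$.

Let $\operatorname{pr}(x)$ be the largest $j$ with $\|x_j-a_j\|<1/2$, or $0$ if there is none. If $\operatorname{pr}(x)=p<D$, then
$$\nabla f(x)=\nabla f^{p+1}(x)\qquad\text{and}\qquad\|\nabla f(x)\|\ge c_0\tag{10}$$
for an absolute constant $c_0>0$.

The equality holds because the later terms have zero gradient. For the inequality, take the first $j$ with $r=\|x_j-a_j\|>1/4$, so that $\psi_{j-1}=1$. Differentiate in block $j$ along $(x_j-a_j)/r$. The regularizer contributes at least $(r-2)_+^2/r$. Term $j$ contributes $2re^{-r^2}$, and term $j+1$ contributes a nonnegative amount. The sum is bounded away from zero on $r\ge1/4$.

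Now rescale $x$ and $f$ so that $L=L_0$ and $\varepsilon=c_0/2$, keeping $\sigma/\varepsilon$ fixed. The gap condition allows $D=\lfloor cK\rfloor$ with $1\le D\le K$. Note that
$$e^\ell\ge100\,nD(N+1).\tag{11}$$

At a point with $\operatorname{pr}(x)=p$, the oracle adds independent $\mathcal N(0,\sigma^2/(8B))$ noise to each coordinate in blocks $p$ and $p+1$, where these blocks exist. Assumption 3.1 holds because $(1-\frac1{4B})^{-B}\le4/3$.

View a client's samples in one round as the unit-time increments of a Brownian motion with drift. We call this path its *stream*. Revealing whole paths only helps the server, and the adversary can simulate the bridges between integer times.

For given $x$ and $p<D$, let $P$ be the law of the stream with drift $\nabla f^{p+1}(x)$ and noise in blocks $p,p+1$. Let $P_0$ be the corresponding law with drift $\nabla f^p(x)$. The drifts differ by a bounded vector supported in these two blocks. Its squared norm, divided by the noise variance per coordinate, is at most
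$$\nu^2:=C\ell\varepsilon^2/\sigma^2 .$$

### B.2 Slow progress

The *length* of a round is its total batch size. The *time* is the total length of the completed rounds. Treat the output as a final query. Fix $b_0>0$ with $N<Db_0$.

A query $x$ made at time $\tau$ is *lucky* if $\operatorname{pr}(x)>\lfloor\tau/b_0\rfloor$. By (10), a method cannot succeed without a lucky query.

In a *truncated run*, the laws $P$ and $P_0$ are formed using
$$p=\max\big(\{0\}\cup\{j\le\lfloor\tau/b_0\rfloor:\|x_j-a_j\|<1/2\}\big).$$
This equals $\operatorname{pr}(x)$ until the first lucky query.

**Lemma B.1.** *Consider a truncated run with two properties, conditionally on $a=(a_j)$ and the server's past view.*

1. *The law of a round's observations depends on $a$ only through $a_1,\dots,a_{p+1}$.*
2. *In rounds shorter than $b_0$, it depends on $a_{p+1}$ only through $M$ independent streams with law $P$.*

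*If $b_0=1$ or $M\nu^2b_0\le1$, then a lucky query occurs with probability at most $0.01$.*

*Proof.* Let $E_j$ be the event that a query made before time $jb_0$ has $\|x_j-a_j\|<1/2$. A lucky query implies some $E_j$.

For fixed $z$, the inequality $\|z-a_j\|<1/2$ forces $\langle z/\|z\|,a_j\rangle>\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3B/8}\le e^{-3\ell}$.

A round completed before time $jb_0$ can depend on $a_j$ only if it lies in $[(j-1)b_0,jb_0)$ and has $p=j-1$. If $b_0=1$, no such round exists. Otherwise, define a law $\mathbb Q$ by switching the $M$ streams to the drift of $P_0$ during this interval whenever $p=j-1$. The Gaussian likelihood ratio satisfies
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{M\nu^2b_0}\le e .$$
Under $\mathbb Q$, the queries made before time $jb_0$ are independent of $a_j$.

In either case, Cauchy–Schwarz gives $\mathbb P(E_j)\le\sqrt{e(N+1)e^{-3\ell}}$. Sum over $j$ and use (11). ∎

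Let the Byzantine helpers use all-zero samples. Apply the lemma with $M=G+1$ and $b_0=\max\{1,1/(M\nu^2)\}$. A successful method must have $N\ge Db_0$, so
$$N\ge cK+\frac{cK\sigma^2}{\ell\,G\varepsilon^2}.\tag{12}$$

### B.3 Two laws that cancel

From now on, put
$$\beta=10^{-4},\qquad\kappa=\frac\beta{2\ell},\qquad b_0=\frac{\kappa^2}{32\nu^2\ell}\asymp\frac{\sigma^2}{\ell^4\varepsilon^2}.$$
Let $\Lambda_s$ be the likelihood ratio of $P$ to $P_0$ on $[0,s]$. Let $\zeta$ be the smaller of $b_0$ and the first time at which $|\Lambda_s-1|=\kappa$.

Let $\bar P$ be the law with the drift of $P_0$ up to time $b_0$ and the drift of $P$ afterwards. Define
$$\frac{dP_+}{d\bar P}=\Lambda_\zeta,\qquad\frac{dP_-}{d\bar P}=1-\frac{1-\beta}\beta(\Lambda_\zeta-1).$$
Both densities have mean one and are at least $1/2$. Moreover,
$$(1-\beta)P_++\beta P_-=\bar P.\tag{13}$$

The laws $P_+$ and $P$ agree on $\{\zeta=b_0\}$. Under $P$, the process $\ln\Lambda_s$ is a Brownian motion with variance rate at most $\nu^2$ and drift in $[0,\nu^2/2]$. The event $\zeta<b_0$ forces its martingale part to reach absolute value $\kappa/4$. Hence
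$$\operatorname{TV}(P_+,P)\le2\exp\Big(-\frac{\kappa^2}{32\nu^2b_0}\Big)=2e^{-\ell}.\tag{14}$$
On $[0,b]$, the density of $P_+$ with respect to $\bar P$ is $\Lambda_{\zeta\wedge b}$. It satisfies
$$|\Lambda_{\zeta\wedge b}-1|\le\kappa,\qquad\operatorname{Var}_{\bar P}\Lambda_{\zeta\wedge b}\le e^{\nu^2(b\wedge b_0)}-1\le2\nu^2b.\tag{15}$$

Before training, draw independent uniform variables $U_1,\dots,U_n\in[0,1]$. Helper $i$ is *honest* if $U_i\le1-2\beta$. By Markov's inequality, at least $0.99n\ge G$ helpers are honest with probability at least $0.98$. On that event, designate $G$ of them as friends and let the other honest helpers follow the protocol.

We will construct attacks under which the method succeeds with probability at most $0.04$. Conditioning on there being enough honest helpers, and then averaging, yields a fixed instance, friend set and adversary with success probability below $2/3$.

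### B.4 Proof of Theorem 4.1

Suppose
$$N<Db_0\qquad\text{and}\qquad N\le\frac{\beta^2k}{16\nu^2\ell}.\tag{16}$$

**An ideal run.** Define a truncated run recursively. At the start of a round, let $\mathcal H$ consist of $a$ and the server's view so far. Put
$$V_i=\Pr(U_i\le u\mid\mathcal H,U_1,\dots,U_{i-1})\big|_{u=U_i}.$$
Helper $i$ draws its stream from $P_+$ if $V_i\le1-\beta$, and from $P_-$ otherwise. These draws are independent given $V$. The target uses $P$.

The densities of $P_\pm$ are bounded above and below, so the posterior of $U$ always has a positive density. The map $U\mapsto V$ is its Rosenblatt transform. Given $\mathcal H$, the $V_i$ are therefore independent and uniform. Furthermore, $(U_1,\dots,U_i)$ and $(V_1,\dots,V_i)$ determine each other for every $i$.

By (13), the helpers' streams are independent with law $\bar P$, given $\mathcal H$. Lemma B.1 thus applies with $M=1$.

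The posterior is determined by $a$ and the past queries, lengths, cohorts and observations. The adversary can therefore compute $V$. It remains to show that honest helpers are almost never asked to use $P_-$.

**One helper's posterior moves slowly.** Fix $i$ and consider the martingale
$$F=\Pr(U_i\le1-2\beta\mid\mathcal H,U_{<i}),$$
which starts at $1-2\beta$. If $i$ is honest, then $V_i\le F$. Stop the martingale when it first exceeds $1-\beta$.

Consider a round before this stopping time. Its length $b$, its cohorts and the target's stream are conditionally independent of $U$ and of the helpers' current streams. Condition on them as well.

Given this information and $(\mathcal H,U_{<i})$, the helpers' streams are independent. Those with index below $i$ have law $P_+$ or $P_-$, and the others have law $\bar P$. Conditioning further on $i$ being honest changes only the law of stream $i$, from $\bar P$ to $P_+$.

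Let $O$ denote the unordered collections that the server receives. Let $X_i$ be the density $\Lambda_{\zeta\wedge b}$ evaluated on stream $i$. Bayes' rule gives
$$F_{\rm new}=F\cdot\mathbb E[X_i\mid O].$$
By (15), the increment of $F$ is at most $\kappa$ in absolute value. If $i$ belongs to no cohort, the increment is zero.

Otherwise, let $A$ be its cohort. Every other member's law dominates $\bar P/2$. We may therefore generate that member's stream by tossing a fair coin and drawing from $\bar P$ on heads. Let $Y\sim\operatorname{Bin}(|A|-1,1/2)$ count the heads.

Reveal the coins, the streams of members with tails, and all streams outside $A$. Also reveal the unordered collection of the remaining $1+Y$ streams. This information determines $O$. Those $1+Y$ streams are independent with law $\bar P$. By symmetry, the conditional expectation of $X_i$ is the average of the density over them. Conditional Jensen and (15) give
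$$\operatorname{Var}\mathbb E[X_i\mid O]\le2\nu^2b\;\mathbb E\frac1{1+Y}\le\frac{4\nu^2b}{|A|}\le\frac{4\nu^2b}k .$$

By (16), the conditional variances of the stopped martingale sum to at most $v_*=\beta^2/(4\ell)$. Freedman's (1975) inequality applies to a martingale with increments at most $\kappa$ and total conditional variance at most $v_*$. It bounds the probability of ever rising by $\beta$ by
$$\exp\Big(-\frac{\beta^2}{2v_*+2\kappa\beta/3}\Big)\le e^{-\ell}.$$
Take a union bound over $i$. Except with probability $ne^{-\ell}\le0.01$, every honest helper uses $P_+$ in every round of the ideal run.

**The real run.** Let the dishonest helpers follow the ideal run's rule, while the honest helpers use the true oracle. Couple the two runs. They agree until one of the following occurs:

- a query is lucky, which has probability at most $0.01$;
- an honest helper has $V_i>1-\beta$, which has probability at most $0.01$;
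- a coupling of $P_+$ with $P$ fails, which has probability at most $2nNe^{-\ell}\le0.02$ by (11) and (14).

If none occurs, the method fails. A successful method must therefore violate (16), and so
$$N\ge\frac{c\,\sigma^2}{\varepsilon^2}\min\Big\{\frac K{\ell^4},\frac k{\ell^2}\Big\}.$$
Combine this with (12) and the inequality $\min\{K,K/G+k\}\le K/G+\min\{K,k\}$. ∎

### B.5 Proof of Theorem 4.2

Suppose $N<Db_0$ and $k\ge2\ell/\beta^2$. Define an ideal truncated run as follows. For each announced cohort $A$, draw $Y_A\sim\operatorname{Bin}(|A|,\beta)$. Give the server an unordered collection of $Y_A$ independent streams from $P_-$ and $|A|-Y_A$ independent streams from $P_+$.

By (13), this is distributed as a collection of independent streams from $\bar P$. Lemma B.1 applies with $M=1$. The entire ideal run is also independent of $U$.

In the real run, the adversary lets $Y_A$ dishonest members of $A$ use $P_-$, and its other dishonest members use $P_+$. This is possible unless $A$ has fewer than $Y_A$ dishonest members.

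In the ideal run, the number of dishonest members is $\operatorname{Bin}(|A|,2\beta)$, independently of $Y_A$. By Hoeffding's inequality, a shortage has probability at most $e^{-\beta^2|A|/2}\le e^{-\ell}$. There are at most $nN$ cohorts, so a shortage occurs somewhere with probability at most $0.01$.

As in Section B.4, lucky queries and failed couplings contribute at most $0.03$. The method thus succeeds with probability at most $0.04$. A successful method needs
$$N\ge Db_0\ge\frac{cK\sigma^2}{\ell^4\varepsilon^2}.\qquad∎$$
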